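# Unweighted k-nearest neighbor graphs as sufficient statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

Draw $n$ points from an unknown density on $[0,1]^d$, $d\ge2$, and keep only the adjacency matrix of their directed $k$-nearest neighbor graph. We prove that a sparse graph of this kind can be asymptotically sufficient in Le Cam's sense. It can be turned into $n$ points whose joint law is that of the hidden sample, up to a symmetry of the cube and a vanishing total variation error. For exponential families, $k/\log n\to\infty$ is enough. For the nonparametric class of analytic log-densities, polylogarithmic $k$ is enough. For log-densities with $s$ derivatives, $s$ large, the degree needed is $n^{\Theta(1/s)}$. The main tool is a graph energy that hardly reacts when a point is inserted.

## 1 Introduction

**The problem.** Von Luxburg and Alamgir (2013) asked whether an unweighted $k$-nearest neighbor graph (kNN graph) retains the information that a sample carries about its distribution. They studied one consequence of a positive answer, the existence of a consistent density estimate. We study the question itself. Is the graph a sufficient statistic?

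**Why does the answer matter?** Many learning algorithms replace the data by its kNN graph in their first step. A consistency theorem does not tell us what this costs: a graph on $n$ points might be worth only $\log n$ raw observations. Sufficiency means that the step costs nothing. Every test, estimator or confidence set based on the points then has a graph-based counterpart with the same asymptotic risk under bounded loss.

**What is known?** The estimator of von Luxburg and Alamgir needs $k\gg n^{2/(d+2)}(\log n)^{d/(d+2)}$. So do the embedding results of Terada and von Luxburg (2014) and the random walk estimator of Hashimoto et al. (2015). Arias-Castro (2017) and Arias-Castro et al. (2021) study related embedding problems, and Huang et al. (2026) estimate distances in other random graph models. These works allow more general supports than we do, but they do not compare the information in the graph with that in the sample. Closest in spirit are Li et al. (2025). They show that Laplacian eigenvalues of weighted $\varepsilon$-graphs of polynomial degree fluctuate with the Cramér–Rao variance.

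**Where is the difficulty?** Sufficiency requires averages $\frac1n\sum_if(X_i)$ to be recovered with error $o(n^{-1/2})$. Even if every point were located to within the typical spacing $n^{-1/d}$, the resulting error bound would be too large. We have to show that errors cancel, and we have to remove a bias that we cannot compute in closed form.

**The solution.** We embed the graph in $\mathbb R^d$ so as to maximize the average of $f$ minus a penalty on the $d$-th powers of the edge lengths. We then discard the embedding and keep only the optimal value. Replacing one sample point changes this value by almost exactly the change in $\frac1n\sum_if(X_i)$, so the difference of the two is almost deterministic.

This yields the following results on the Le Cam distance $\Delta$ between graph and sample. They hold for $k\le n^{1/(7d)}$, with constants $c,C$ that depend only on $d$ (Corollary 7 and Theorem 9).

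| Model on $[0,1]^d$ | Result |
|---|---|
| a fixed exponential family | $\Delta\to0$ if $k/\log n\to\infty$ |
| analytic log-densities | $\Delta\to0$ if $k\ge\log^Cn$ |
| log-densities with $s\ge2$ derivatives | $\Delta\to0$ if $k\ge n^{C/s}$, and $\Delta\to1$ if $k\le n^{c/s}$ |

## 2 Notation and assumptions

**Underlying space.** Let $\mathcal X=[0,1]^d$ with $d\ge2$ known, and let $\Gamma$ be its finite symmetry group. The *depth* of a point is its distance to $\partial\mathcal X$. We write $\eta_d$ for the volume of the unit ball and $\langle g\rangle_B$ for the average of $g$ over $B$.

**Density.** We assume that $\log p$ is $\Lambda$-Lipschitz. Unless stated otherwise, constants depend only on $d$ and $\Lambda$. The i.i.d. sample $X=(X_1,\dots,X_n)$ has law $P_p$.

**Graph.** The graph $G$ on $\{1,\dots,n\}$ has an edge $i\to j$ when $X_j$ is one of the $k$ nearest neighbors of $X_i$. The out- and in-neighbors of $i$ form the sets $\mathrm{Out}(i)$ and $\mathrm{In}(i)$. The $(k+1)$-th nearest neighbor of $j$ is $j^+$.

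**Le Cam distance.** The graph cannot reveal how the cube is oriented. So let $\bar P_p$ be the law of $\sigma X=(\sigma X_1,\dots,\sigma X_n)$, with $\sigma$ uniform in $\Gamma$. For a class $\mathcal P$ of densities put
$$\Delta(\mathcal P)=\inf_{\mathsf K}\ \sup_{p\in\mathcal P}\ \mathrm{TV}\big(\text{law of }\mathsf K(G),\ \bar P_p\big)\in[0,1],$$
where $\mathsf K$ ranges over randomized maps from graphs to $\mathcal X^n$. As $G$ is a function of $\sigma X$, this is the distance of Le Cam (1986) between the two experiments.

**Regular samples.** In Sections 3 to 5 we assume $k\le n^{1/(7d)}$ and set
$$h=(k/n)^{1/d},\qquad\delta=(\log n/k)^{1/(d+2)},\qquad\varrho=(\eta_dp)^{-1/d},\qquad r=h\varrho .$$
We take $\delta$ to be below a small constant. Note that $h\le k^{-6}$ and $1/k\le\delta$. Fix a constant $K_0\ge10\sup\varrho$, and call a point *inner* if its depth is at least $K_0h$.

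Divide $\mathcal X$ into congruent cubes $Q$ with side in $[\delta h,2\delta h]$. A sample is *regular* if its pairwise distances are distinct and each $Q$ contains $(1\pm C_0\delta)\,n\int_Qp$ points. By Chernoff's bound, for large $C_0$ this fails with probability at most $n^{-20}$.

For a regular sample, split each $Q$ equally among its points. This gives cells $U_i$ of volume $(1+O(\delta))/(np(X_i))$ within distance $O(\delta h)$ of $X_i$. The following facts are immediate.

- **(R1)** A convex set $A\subset\mathcal X\cap B(x,Ch)$ contains $np(x)|A|+O(\delta k)$ points. Sums over these points of bounded Lipschitz functions of $(X_j-x)/h$ equal the corresponding integrals up to $O(\delta k)$.
- **(R2)** The distances from $X_i$ to its $k$-th and $(k+1)$-th neighbors lie between $(1-C\delta)r(X_i)$ and $(2+C\delta)r(X_i)$. They equal $(1+O(\delta))r(X_i)$ if $X_i$ has depth at least $(1+C\delta)r(X_i)$.
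- **(R3)** For inner $X_i$, both $\mathrm{Out}(i)$ and $\mathrm{In}(i)$ differ in $O(\delta k)$ elements from the set of vertices in $B(X_i,r(X_i))$.

Also, the graph distance between $i\ne j$ is comparable to $1+|X_i-X_j|/h$.

## 3 Warmup: inserting a single point

Define the energy of a vector $Y\in\mathbb R^n$ by
$$\mathcal E(Y)=\frac1{nk}\sum_{i\to j}\Big|\frac{Y_j-Y_i}h\Big|^d .$$
Energies with general exponents are used in semi-supervised learning (El Alaoui et al., 2016; Flores et al., 2022). The exponent $d$ is special on kNN graphs, because
$$\int_{|z|\le\varrho(x)}p(x)^2\,|b\cdot z|^d\,dz=\kappa|b|^d\tag{1}$$
with a constant $\kappa=\kappa(d)$ that does not involve $p$. For $d=2$ this is visible in the limit operator of Ting et al. (2010).

We need a version of this fact for a single point. Compare $G$ with the kNN graph of the sample without $X_i$, keeping the normalization fixed. Inserting $X_i$ increases $n\mathcal E(Y)$ by
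$$J_i(X,Y)=\frac1{kh^d}\Big(\sum_{j\in\mathrm{Out}(i)}|Y_j-Y_i|^d+\sum_{j\in\mathrm{In}(i)}|Y_j-Y_i|^d-\sum_{j\in\mathrm{In}(i)}|Y_{j^+}-Y_j|^d\Big).$$
About $2k$ edges appear, with endpoints spread over a ball, and about $k$ edges of full length disappear. The mean of $|z|^d$ over the unit ball is $1/2$, so for linear $Y$ the two effects should cancel.

Put $\zeta_i(X)=\sup_{|b|=1}|J_i(X,(b\cdot X_j)_j)|$ if $X$ is regular and $X_i$ is inner, and $\zeta_i(X)=0$ otherwise.

**Proposition 1 (Cancellation)** *We have $\zeta_i\le C$ and $\mathbb E\zeta_i\le C\delta^{1/(8d)}$.*

*Proof.* The first bound follows from (R2) and (R3). For the second, take $i=1$. Let $u_j$ be the direction from $X_j$ to $X_{j^+}$. Let $g_b(u)$ be $|b\cdot u|^d$ minus its mean over the unit sphere. By (R1)–(R3) and the computation above, on regular samples with $X_1$ inner,
$$J_1(X,(b\cdot X_j)_j)=-\varrho(X_1)^dH_b+O(\delta),\qquad H_b=\frac1k\sum_{j\ne1:\ |X_j-X_1|\le r(X_1)}g_b(u_j).$$

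To bound the second moment of $H_b$, condition on an inner $X_1$ and on $X_2,X_3\in B(X_1,r(X_1))$. Discarding a fraction $O(\delta)$ of such triples, assume that $|X_2-X_3|\ge\sqrt\delta h$ and that none of the three mutual distances is within $C\delta h$ of $r(X_1)$. For $l=2,3$ let $W_l=X_{l^+}$, and let $B_l$ be the open ball around $X_l$ with $W_l$ on its boundary. On regular samples both radii are $r(X_1)+O(\delta h)$, so neither $W_l$ is one of the three fixed points.

Given the radius of $B_2$, the point $W_2$ has density proportional to $p$ on $\partial B_2$. On a regular sample, $W_2=W_3$ confines the cosine of the angle between $u_2$ and $X_3-X_2$ to a fixed interval of length $O(\sqrt\delta)$. This has probability $O(\delta^{1/4})$.

If $W_2\ne W_3$, condition also on their labels, on the two radii, and on how many of the other $n-5$ points lie in $B_2\cap B_3$. The density of $(W_2,W_3)$ on $\partial B_2\times\partial B_3$ is then proportional to
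$$p(w_2)p(w_3)\prod_{l\in\{0,2,3\}}\frac{\pi_l^{n_l}}{n_l!}.$$
Here $\pi_2,\pi_3,\pi_0$ are the probabilities of $B_2\setminus B_3$, $B_3\setminus B_2$ and $(B_2\cup B_3)^c$, and $n_l$ is the number of other points that these sets must contain. The $n_l$ have a fixed sum. They vary by at most 2, according to whether $w_2\in B_3$ and $w_3\in B_2$.

If the conditioning is compatible with some regular sample, then $n_l=n\pi_l+O(\delta k)$ and $n\pi_l\ge c\sqrt\delta k$. So the density is constant up to a factor $1+O(\sqrt\delta)$, and $g_b(u_2)g_b(u_3)$ has conditional mean $O(\sqrt\delta)$.

Expanding the square now gives $\mathbb E[H_b^2;\,X_1\text{ inner}]\le C\delta^{1/4}$. On regular samples $H_b$ is $C$-Lipschitz in $b$. An $\varepsilon$-net of the sphere therefore yields $\mathbb E\zeta_1\le C\delta+C\varepsilon+C(\varepsilon^{-d}\delta^{1/4})^{1/2}$. Take $\varepsilon=\delta^{1/(8d)}$. ∎

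## 4 Sample averages below the sampling noise

### 4.1 The faces of the cube and the statistic

As in Tutte (1963), we pin the boundary of the embedding. So we first locate the faces in the graph.

**Proposition 2 (Finding the faces)** *There is a rule that marks vertices, using only $G$, with the following properties on regular samples. Let $V_F$ be the set of marked vertices whose nearest face is $F$.*

*(a) No marked vertex is inner. Every point of $F$ has at least $ck$ members of $V_F$ within distance $Ch$.*

*(b) The partition into the $2d$ sets $V_F$, and which of them belong to opposite faces, can be read off from $G$.*

*(c) If two regular samples differ in one point, their marks agree outside distance $Ch$ of its two positions.*

*Proof.* Let $X_i$ be within $c_1h$ of one face and at least $K_0h$ from the others, and write $r=r(X_i)$. By (R1), vertices within $3r$ of $X_i$ have kNN radius at most $(2^{1/d}+C\delta)r$. So $\mathrm{In}(i)$ lies in a ball containing $(1+O(\delta+c_1))k$ vertices. A fixed fraction of these have depth above $2^{1/(2d)}r$, and by (R2) they do not link to $i$. For small $c_1$ we get $|\mathrm{In}(i)|\le(1-c_0)k$.

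Call any vertex with this last property *low*. By (R3), inner vertices are not low. Every boundary point has a low vertex within $Ch$.

Call a vertex *deep* if its graph distance from all low vertices exceeds a large constant. Then deep vertices are inner, and all vertices of depth at least $C_1h$ are deep. Choose $C_2$ so that depth $(C_1+1)h$ can be reached from every vertex in $C_2$ steps.

For a large integer $L$, let $kL^d\nu(i)$ count the vertices reachable from $i$ by at most $C_2$ arbitrary edges, followed by at most $L$ edges that start at deep vertices. This restriction avoids the boundary shortcuts observed by Arias-Castro et al. (2021). Suppose $\delta\le L^{-2}$. By (R2), the counted vertices lie within $(L+C)r(X_i)$ of $X_i$. By following straight segments we see that they include all vertices of depth at least $Ch$ within $(L-C)r(X_i)$. Hence
$$\nu(i)=\nu_0(X_i)+O(1/L),\qquad\nu_0(x)=\frac{|B(x,Lr(x))\cap\mathcal X|}{|B(x,Lr(x))|}.$$
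Moving $x$ by $O(h)$ changes $\nu_0$ by $O(1/L)$. The constants so far do not depend on $L$.

Mark the low vertices with $\nu\ge0.45$. On a face $F$ we have $\nu_0=1/2$ at distance $CLh$ or more from the other faces. This gives (a) once $L$ is fixed. The rule only looks at a bounded graph neighborhood, which gives (c).

For (b), form an auxiliary graph on the low vertices with $\nu\ge0.35$. Join two of them if their graph distance is at most $C_3$, chosen so that vertices within $2K_0h$ are joined. Where two faces meet, $\nu_0\le1/4$. So for large $L$, joined vertices have the same nearest face.

Conversely, $\nu_0$ does not decrease along the segment from a point of $F$ to the center of $F$. Indeed, the distances to the other faces that affect $\nu_0$ are $O(Lh)$ and grow at a rate bounded below, while $\log r$ is Lipschitz. The vertices within $c_1h$ of such a segment therefore connect each member of $V_F$ to the center of $F$. Thus the components of the auxiliary graph identify the sets $V_F$. Two of these sets are at graph distance $O(L)$ for adjacent faces, and at least $c/h$ for opposite ones. ∎

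An embedding $\mathbf Y=(Y^1,\dots,Y^d)\in(\mathbb R^n)^d$ is *admissible* if, for each $\alpha$, we have $Y^\alpha=0$ on $V_{\{x_\alpha=0\}}$ and $Y^\alpha=1$ on $V_{\{x_\alpha=1\}}$. These vertices are *pinned* for the coordinate $\alpha$. Let $f$ be 1-Lipschitz on $\mathcal X$, extended to $\mathbb R^d$ by nearest point projection. With $t=\delta^{1/(32d^2)}$ define
$$S_f=\frac1n\sum_if(X_i),\qquad T_f=\sup_{\mathbf Y\text{ admissible}}\Big\{\frac1n\sum_if(\mathbf Y_i)-\frac1t\sum_{\alpha=1}^d\mathcal E(Y^\alpha)\Big\}.$$
The statistic $T_f$ is defined for almost every sample and does not involve $p$. On regular samples it depends only on $G$ and on the names of the faces.

**Theorem 3 (Recovering sample averages)** *If $k\le n^{1/(7d)}$ and $\delta\le c$, then*
$$\operatorname{Var}_p(T_f-S_f)\le Ct^2/n .$$

The proof occupies the rest of this section.

### 4.2 Optimal embeddings have few large gradients

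Fix a regular sample. The graph is connected, so a maximizer $\mathbf Y$ exists. Fix one of its coordinates $Y=Y^\alpha$. Following García Trillos and Slepčev (2016), regard vectors as functions that are constant on the cells $U_i$.

Tile $\mathbb R^d$ by reflected copies of $\mathcal X$, with their samples, cells, graphs and densities. No edges join different copies. Extend $Y$ so that $Y-x_\alpha$ is odd across the *pinned walls* $x_\alpha\in\mathbb Z$ and even across the other walls. For $x\in U_i$ and $x+hz\in U_j$ put
$$DY(x,z)=\frac{Y(x+hz)-Y(x)}h,\qquad a(x,z)=\frac{\mathbf 1\{i\to j\text{ or }i=j\}}{n^2|U_i||U_j|},\qquad e(x)=\int a\,|DY|^d\,dz .$$
Then $e$ is periodic, $\mathcal E(Y)=\int_{\mathcal X}e$, and $a\le C\,\mathbf 1\{|z|\le K_0\}$. For inner $x$,
$$(1-C\delta)\,p(x)^2\,\mathbf 1\{|z|\le\varrho(x)-C\delta\}\le a(x,z)\le(1+C\delta)\,p(x)^2\,\mathbf 1\{|z|\le\varrho(x)+C\delta\}.\tag{2}$$

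We record three basic estimates. First, compare $Y$ with the true $\alpha$-th coordinate, reset on the pinned vertices. By (1), (2) and optimality,
$$\mathcal E(Y)\le\kappa+C\delta+Ct\min\{1,\|Y-x_\alpha\|_{L^2(\mathcal X)}\}.\tag{3}$$

Second, let $\Phi(s)=|s|^{d-2}s$. Perturbing $Y$ shows that every cellwise constant $w$ that vanishes on pinned vertices satisfies
$$\Big|\iint a\,\Phi(DY)\,Dw\Big|\le C\int|w|\tag{4}$$
on each copy of the cube.

Third, for every constant $K$ we have a local Poincaré inequality,
$$\min_{\lambda\in\mathbb R}\big\langle|Y-\lambda|^d\big\rangle_{B(x,Kh)}\le C_Kh^d\,\langle e\rangle_{B(x,C_Kh)}.\tag{5}$$
Within one copy this follows by chaining small cubes, since $a\ge c$ there for $|z|\le c$. If a pinned wall meets the ball, Proposition 2(a) lets us take for $\lambda$ the value of $x_\alpha$ on that wall. So (5) survives the reflections.

For a large constant $K$ let
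$$m(x)=1+h^{-1}\operatorname{osc}_{B(x,Kh)}Y .$$
The energy only controls $d$-th powers of differences, and a variance bound needs higher powers. We use the method of Caffarelli and Peral (1998), which Armstrong and Daniel (2016) brought to random media.

**Proposition 4 (Higher integrability)** $\int_{\mathcal X}m^{4d}\le C_K$.

*Proof. Step 1: comparison with the continuum.* We claim that there is $A=A(d)\ge1$ with the following property. For every $\eta>0$ there is $L$ such that, if $\delta\le1/L$, every ball $B$ of radius $R\in[Lh,1/L]$ satisfies
$$\langle(e-A\mu)_+\rangle_B\le\eta\mu,\qquad\text{where }\mu=1+\langle e\rangle_{4B}.\tag{6}$$

Suppose that (6) fails along a sequence with $L\to\infty$. Rescale $B=B(x_0,R)$ to the unit ball $B_1$ and set $v(x)=(Y(x_0+Rx)-\lambda)/(R\mu^{1/d})$. Differences now have step $\varepsilon=h/R\to0$, and $\int_{B_4}\int a|Dv|^d\le|B_4|$.

Pass to a subsequence along which $p(x_0)$ and the rescaled walls converge. If a pinned wall tends to a hyperplane $H$ that meets the open ball $B_3$, let $\lambda$ be the value of $x_\alpha$ on it, so that $v$ is odd across that wall. Otherwise put $H=\emptyset$ and give $v$ mean zero on $B_3$.

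By (5), the mollification of $v$ at scale $\varepsilon$ is bounded in $W^{1,d}(B_{7/2})$ and is within $O(\varepsilon)$ of $v$ in $L^d$. So along a subsequence $v\to v_*$ in $L^d(B_3)$, with $v_*\in W^{1,d}$. Moreover $Dv$ is bounded in $L^d(B_3\times\{|z|\le K_0\})$ and converges weakly to $\nabla v_*\cdot z$. By (2), $a$ converges boundedly and almost everywhere to a kernel of the form in (1). The constant in (4) becomes at most $CR\to0$.

Take $0\le\chi\in C_c^\infty(B_3)$ with $\chi=1$ on $B_2$, and a smooth $\varphi$ that vanishes near $H$. Test (4) with $w=\chi(v-\varphi)$, where $\chi$ and $\varphi$ are evaluated at the sample points. The product rule gives
$$\limsup\Big|\iint a\chi\,\Phi(Dv)\,(Dv-\nabla\varphi\cdot z)\Big|\le C\|v_*-\varphi\|_{L^d(\operatorname{supp}\chi)} .$$
As $v_*$ has zero trace on $H$, we may let $\varphi\to v_*$ in $W^{1,d}$ near $\operatorname{supp}\chi$. Hence
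$$\iint a\chi\,\Phi(Dv)\,(Dv-\nabla v_*\cdot z)\to0 .$$
By weak convergence, the same holds with $\Phi(\nabla v_*\cdot z)$ in place of $\Phi(Dv)$. Subtract the two and use
$$(\Phi(s)-\Phi(s'))(s-s')\ge c|s-s'|^d.\tag{7}$$
This gives $\iint a\chi|Dv-\nabla v_*\cdot z|^d\to0$. So by (1), the rescaled $e/\mu$ tends to $\kappa|\nabla v_*|^d$ in $L^1(B_2)$.

Passing to the limit in (4) shows that $\operatorname{div}(|\nabla v_*|^{d-2}\nabla v_*)=0$ weakly in $B_2\setminus H$. By oddness this holds in all of $B_2$. Weak solutions of this equation satisfy $\sup_{B_1}|\nabla v_*|^d\le C(d)\int_{B_2}|\nabla v_*|^d$ (DiBenedetto, 1983). Thus $\kappa|\nabla v_*|^d\le A$ on $B_1$ for a suitable $A(d)$, which contradicts the failure of (6).

*Step 2: level sets.* Work on the torus $\mathbb R^d/2\mathbb Z^d$. Let $\bar e(x)=\langle e\rangle_{B(x,Lh)}$ and $I(\lambda)=\int(\bar e-\lambda)_+$. By (3) there is $\lambda_0(L)\ge1$ that exceeds all averages of $e$ over balls of radius at least $1/(6L)$.

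Let $\lambda\ge\lambda_0$. Around each $x$ with $\bar e(x)>\lambda$, take the largest ball on which $e$ has average $\lambda$. Its radius lies in $[Lh,1/(6L)]$. By Vitali's lemma there are disjoint such balls $B^j$ whose enlargements $5B^j$ cover $\{\bar e>\lambda\}$. For $6B^j$ we have $\mu\le2\lambda$. So Jensen's inequality and (6) give
$$I(2A\lambda)\le\sum_j\int_{6B^j}(e-2A\lambda)_+\le2\cdot6^d\,\eta\lambda\sum_j|B^j| .$$
On the other hand $\int_{B^j}\bar e\ge2^{-d}\int_{B^j}e=2^{-d}\lambda|B^j|$, so $\lambda\sum_j|B^j|\le2^{d+1}I(2^{-d-1}\lambda)$. Hence
$$I(2A\lambda)\le C(d)\,\eta\,I(2^{-d-1}\lambda).$$
Fix $\eta$ with $C(d)\eta\le(2^{d+2}A)^{-4}$. Iteration gives $I(\lambda)\le C\lambda^{-4}$, and so $\int\bar e^4=12\int_0^\infty\lambda^2I(\lambda)\,d\lambda\le C$. The averages of $e$ at any other fixed multiple of $h$ are then bounded in $L^4$ as well.

*Step 3: single vertices.* Let $j$ be unpinned, and let $l$ run through $\mathrm{Out}(j)$ and $\mathrm{In}(j)$, with multiplicity. Testing (4) with $\mathbf 1_{U_j}$ gives $|\frac1k\sum_l\Phi((Y_j-Y_l)/h)|\le Ch$. By (7), for every real $\lambda$,
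$$\Big|\frac{Y_j-\lambda}h\Big|^{d-1}\le Ch+C\,\Big|\frac1k\sum_l\Phi\Big(\frac{\lambda-Y_l}h\Big)\Big| .\tag{8}$$
Take $\lambda$ from (5) for the ball $B(x,(K+2K_0)h)$. Pinned vertices whose cells meet $B(x,Kh)$ have value exactly $\lambda$. For the others, use (8) and Hölder's inequality. We obtain $m(x)^d\le C_K(1+\langle e\rangle_{B(x,C_Kh)})$, and Step 2 completes the proof. ∎

### 4.3 Optimal embeddings are locally affine

Let $\rho=\sqrt h$ and $g(x)=\rho^{-1}\langle|Y-Y(x)|\rangle_{B(x,2\rho)}$. Chaining steps of length $h$ and using Proposition 4 gives $\|g\|_{L^{4d}}\le C$. From now on we replace $m$ by $m+g$, which preserves Proposition 4. The *bulk* is the set of points of depth at least $K_1h$, for a large constant $K_1$.

**Proposition 5 (Shape of the optimal embedding)**

*(a) $\|Y-x_\alpha\|_{L^2(\mathcal X)}\le Ct$.*

*(b) For each $x$ in the bulk there is an affine function $\ell_x$ with slope at most $Cm(x)$ such that*
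$$\omega(x)=\frac1{h\,m(x)}\max_{|X_j-x|\le K_0h}|Y_j-\ell_x(X_j)|$$
*satisfies $\omega\le C$ and $\int_{\rm bulk}\omega\le C\delta^{1/d^2}$.*

*Proof.* Let $y$ be the mollification of $Y$ by a smooth radial kernel of radius $\rho$. Then $y=x_\alpha$ on pinned walls, and $|y(x)-Y(x)|\le C\rho m(x)$. On $B(x,Ch)$ we have $|\nabla y|\le Cm(x)$ and $|\nabla^2y|\le Cm(x)/\rho$. Let $Y^\circ$ be the vector $(y(X_i))_i$, reset on the pinned vertices. We claim that
$$\mathcal E(Y^\circ)\le\kappa\int_{\mathcal X}|\nabla y|^d+C\delta\le\mathcal E(Y)+C'\delta.\tag{9}$$

Points of depth less than $2\rho$ contribute at most $C\rho^{3/4}\le C\delta$ to the first two expressions, by Hölder's inequality and Proposition 4. At the remaining points, both $DY^\circ$ and $Dy$ equal $\nabla y(x)\cdot z+O(\delta m(x))$. So (1) and (2) give the first inequality.

For the second, let $a_-$ be the lower bound in (2) with $C$ enlarged so that $a_-(x,z)\le a(x-x',z)$ for all $|x'|\le\rho$. Jensen's inequality gives $\iint a_-|Dy|^d\le\mathcal E(Y)$, where $x$ ranges over depth at least $2\rho$. Now use (1) again. This proves (9).

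(a) Since $\int_{\mathcal X}\partial_\alpha y=1$, Bernoulli's inequality gives
$$\int_{\mathcal X}|\nabla y|^d\ge1+\frac d2\int_{\mathcal X}|\nabla(y-x_\alpha)|^2\ge1+\|y-x_\alpha\|_{L^2}^2 .$$
With (3) and (9), this yields $\|Y-x_\alpha\|_{L^2}^2\le C\delta+Ct\|Y-x_\alpha\|_{L^2}$. As $\delta\le t^2$, (a) follows.

(b) Let $w=Y^\circ-Y$, so that $\int|w|\le C\rho$. Combine $|s+s'|^d\ge|s|^d+d\,\Phi(s)s'+c|s'|^d$ with (4) and (9). This gives $\mathcal E(w)\le C\delta$.

Let $\ell_x$ be the tangent function of $y$ at $x$, minus $\langle w\rangle_{B(x,3K_0h)}$. Then $|Y_j-\ell_x(X_j)|\le Chm(x)$ for $|X_j-x|\le2K_0h$, so $\omega\le C$. Let $\bar\omega(x)$ be the mean of $|Y_j-\ell_x(X_j)|/h$ over these vertices. Inequality (5), applied to $w$, and the bound on $\nabla^2y$ give $\int_{\rm bulk}\bar\omega^d\le C\delta$.

Finally apply (8) with $\lambda=\ell_x(X_j)$. Replacing each $Y_l$ by $\ell_x(X_l)$ changes the right-hand side by $O(\bar\omega m^{d-2})$. After this replacement the average is $O(\delta m^{d-1})$, by (R1), (R3) and the oddness of $\Phi$. Hence $\omega^{d-1}\le C(\delta+\bar\omega)$, and (b) follows from Jensen's inequality. ∎

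### 4.4 Putting the pieces together

*Proof of Theorem 3.* Let
$$Z(X)=nt\,(T_f-S_f)=\sup_{\mathbf Y}\Big\{t\sum_j\big(f(\mathbf Y_j)-f(X_j)\big)-n\sum_\alpha\mathcal E(Y^\alpha)\Big\}.$$
Let $X'$ arise from $X$ by replacing $X_i$, for a uniform index $i$, with an independent point $x\sim p$. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1) states that
$$\operatorname{Var}Z\le n\,\mathbb E\big(Z(X)-Z(X')\big)_+^2 .$$
Li et al. (2025) also rely on this inequality. Since $|Z|\le Cn^2$ always, we may ignore the event that $X$ or $X'$ is irregular.

Take a maximizer $\mathbf Y$ for $X$, and draw $x_0$ uniformly from $U_i$. Given $X$, both $x_0$ and $x$ have bounded densities. We build a competitor for $X'$ one coordinate at a time. The bounds below are understood to be summed over $\alpha$.

*Case 1: $x_0$ and $x$ are both in the bulk.* By Proposition 2(a) and (c), the marks do not change. Give the new point the value $\ell_x(x)$ and keep all other values, obtaining $Y'$. The quantity $n\mathcal E$ changes by $J_i(X',Y')-J_i(X,Y)$. Replacing $Y$ by $\ell_{x_0}$, and $Y'$ by $\ell_x$, shows that
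$$|J_i(X,Y)|\le Cm(x_0)^d\big(\zeta_i(X)+\omega(x_0)\big),\qquad|J_i(X',Y')|\le Cm(x)^d\big(\zeta_i(X')+\omega(x)\big).$$
By Propositions 1 and 5(b), the brackets are bounded and have mean at most $C\delta^{1/(4d^2)}=Ct^8$. By Cauchy–Schwarz and Proposition 4, both terms have second moment at most $Ct^4$.

The part of the objective that involves $f$ changes by at most
$$t\sum_{x'\in\{x_0,x\}}\big(|Y(x')-x'_\alpha|+Chm(x')\big).$$
By Proposition 5(a), this also has second moment at most $Ct^4$.

*Case 2: one of them is outside the bulk.* This has probability $O(h)$. Give the new point the value $Y(x)$, and reset all vertices that are pinned for $X'$. By Proposition 2(c), only $O(k)$ vertices change, all within $Ch$ of $x_0$ or $x$. By oddness across the wall, a reset changes a value by at most $hm(x_0)$ or $hm(x)$. Thus $O(k^2)$ edges are affected, and
$$Z(X)-Z(X')\le Ck\big(m(x_0)^d+m(x)^d\big).$$
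By Cauchy–Schwarz and Proposition 4, this case contributes at most $Ck^2\sqrt h\le C\delta\le Ct^4$.

Altogether $\operatorname{Var}Z\le Cnt^4$, which is the claim. ∎

## 5 The final step: from the graph to a sample

Let $\phi=(\phi_1,\dots,\phi_N)$ be $M$-Lipschitz functions that have mean zero, are orthonormal in $L^2(\mathcal X)$, and span a $\Gamma$-invariant space. Let $\Theta$ be the compact convex set of all $\theta$ for which $\theta\cdot\phi$ is $\Lambda$-Lipschitz. Let $\mathcal P_\phi$ be the family of densities $p_\theta\propto e^{\theta\cdot\phi}$ with $\theta\in\Theta$.

**Theorem 6 (Sufficiency of the graph)** *Let $\gamma=1/(64d^2(d+2))$. For $k\le n^{1/(7d)}$,*
$$\Delta(\mathcal P_\phi)\le C(d,\Lambda)\,M^{1/2}N^{5/4}\Big(\frac{\log n}k\Big)^{\gamma}.$$

*Proof.* Let $S=\frac1n\sum_i\phi(X_i)$ and $T=(M\,T_{\phi_j/M})_{j\le N}$. Put $\epsilon=M\sqrt N\,t$. The claimed bound is $CN\sqrt\epsilon$. So we may assume that $\epsilon$ is small, and then $\delta$ is small because $M\ge d^{-1/2}$.

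*Removing the bias.* Let $\mu(\theta)=\mathbb E_\theta S$ and $\beta(\theta)=\mathbb E_\theta(T-S)$. The densities are bounded above and below, so $\operatorname{Cov}_\theta(\phi)$ has eigenvalues in $[c,C]$. Hence $|\mu(\theta)-\mu(\theta')|\ge c|\theta-\theta'|$. Theorem 3 gives
$$\mathbb E_\theta|T-S-\beta(\theta)|^2\le C\epsilon^2/n .$$
The same bound controls how the bias varies. For a unit vector $v$,
$$|\partial_v\beta(\theta)|=|\operatorname{Cov}_\theta(T-S,\ n\,v\cdot S)|\le C\epsilon .$$

So $\mu+\beta$ has a Lipschitz inverse. If $\hat\theta$ minimizes $|T-\mu(\cdot)-\beta(\cdot)|$ over $\Theta$, then
$$\mathbb E_\theta|\hat\theta-\theta|\le C\,\mathbb E_\theta|T-\mathbb E_\theta T|\le C\sqrt{N/n}.$$
Consequently $\tilde S=T-\beta(\hat\theta)$ satisfies $\mathbb E_\theta|\tilde S-S|\le C\epsilon\sqrt{N/n}$.

*Resampling.* We quantize the sufficient statistic, a classical device (see Hayashi and Tan, 2018). Lay a uniformly shifted grid of side $\lambda=\sqrt{\epsilon/n}$ over $\mathbb R^N$. For a grid cell $Q$, let $\theta_Q\in\Theta$ minimize the distance from $\mu(\theta_Q)$ to $Q$. Find the cell $Q$ that contains $\tilde S$, and output a draw from $P_{\theta_Q}(\,\cdot\mid S\in Q)$. If this conditional law is undefined, output anything.

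The vectors $\tilde S$ and $S$ fall in different cells with probability at most $\sqrt N\,\mathbb E|\tilde S-S|/\lambda\le CN\sqrt\epsilon$. So we may analyze the procedure that uses the cell of $S$. With $\theta$ in place of $\theta_Q$, its output would have law exactly $P_\theta$.

On $\{S\in Q\}$, the log-likelihood ratio of $\theta$ and $\theta_Q$ varies by at most $n|\theta-\theta_Q|\lambda\sqrt N$. This bounds the total variation distance between the two conditional laws. Also $|\theta-\theta_Q|\le C(|S-\mu(\theta)|+\lambda\sqrt N)$. The expected error is therefore at most $C(\sqrt n\,\lambda N+n\lambda^2N)\le CN\sqrt\epsilon$.

We have built a randomized function of $T(X)$ whose law is within $CN\sqrt\epsilon$ of $P_\theta$, for every $\theta\in\Theta$.

*Naming the faces.* Given $G$, find the sets of Proposition 2(b). Assign them to the faces uniformly at random, with opposite sets going to opposite faces. On regular samples the resulting statistic is $T(\sigma X)$, with $\sigma$ uniform in $\Gamma$ and independent of $X$. Given $\sigma$, the points $\sigma X$ are a sample from another member of $\mathcal P_\phi$. So the output is within $CN\sqrt\epsilon+n^{-20}$ of $\bar P_\theta$. ∎

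Let $\mathcal H_s(A)$ be the class of densities with $\|\log p\|_{C^s}\le A$, for an integer $s\ge1$.

**Corollary 7 (Parametric and nonparametric models)** *There is $C=C(d)$ such that, for $k\le n^{1/(7d)}$, we have $\Delta(\mathcal P)\to0$ in each of the following cases.*

1. *$\mathcal P$ is a fixed exponential family with finitely many Lipschitz statistics and bounded parameters, and $k/\log n\to\infty$.*
2. *$\mathcal P$ consists of all densities whose logarithm extends holomorphically, with a fixed bound, to a fixed complex neighborhood of $\mathcal X$, and $k\ge\log^Cn$.*
3. *$\mathcal P=\mathcal H_s(A)$ with $s\ge2$, and $k\ge n^{C/s}$.*

*Proof.* In case 1, apply Theorem 6 to the span of the centered statistics and their images under $\Gamma$.

In the other cases, approximate $\log p$ in the $C^1$ norm by polynomials of degree at most $q$ in each variable. The error is $O(e^{-cq})$ in case 2, by Bernstein's theorem. It is $O(q^{1-s})$ in case 3, by Jackson's theorem (Bagby et al., 2002). So it is $O(1/n)$ for $q=O(\log n)$ and $q=\lceil n^{2/s}\rceil$, respectively. Replacing $p$ by the normalized exponential of this polynomial changes $P_p$ by $O(n^{-1/2})$ in Hellinger distance, and hence in total variation.

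The tensor Legendre basis has $N\le(q+1)^d$ and, by Markov's inequality for polynomials, $M=O(q^{2+d/2})$. Theorem 6 gives $\Delta(\mathcal P)=O\big(q^{2d+1}(\log n/k)^\gamma+n^{-1/2}\big)$. ∎

## 6 A lower bound for finitely smooth densities

We now show that the polynomial degree in case 3 cannot be avoided. In this section constants depend only on $d$, the integer $s\ge1$ is fixed, and $k\le\sqrt n$. Put $K=k+\log n$ and $N=\lfloor n^{1/(10ds)}\rfloor$. For $j\le N$ and $|\theta|\le N$ let
$$f_j(x)=\sqrt{2/d}\,\sum_{\alpha=1}^d\cos(2\pi jx_\alpha),\qquad p_\theta\propto\exp(n^{-1/2}\theta\cdot f),\qquad Z_j=n^{-1/2}\sum_if_j(X_i).$$
The $f_j$ are orthonormal and $\Gamma$-invariant, so $\bar P_\theta=P_\theta$. Moreover $\log p_\theta\to0$ in $C^{\max(s,2)}$, uniformly in $\theta$.

We deform the sample without changing its graph, by moving points together whenever a neighbor relation is about to flip. Richthammer (2007) uses deformations of this type for hard-core particle systems.

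**Proposition 8 (Limited precision)** *Uniformly over $\theta$, $j\le N$, $\eta>0$ and randomized functions $\hat z$ of the graph,*
$$P_\theta(|Z_j-\hat z|<\eta)\le\eta K^C+o(1).$$

*Proof.* By conditioning, assume that $\hat z$ is not randomized. Set
$$h=C(K/n)^{1/d},\quad q=\lceil\log n\rceil,\quad R=20qh,\quad\varepsilon=K^{-d-4},\quad L=50R/(\varepsilon h).$$
Let $r_i^+$ be the distance from $X_i$ to its $(k+1)$-th neighbor. Let $g_i$ be $r_i^+$ minus the distance to its $k$-th neighbor.

*A flow that preserves the graph.* Give each pair $\{i,l\}$ as its weight the smaller of
$$L\big(g_i+(|X_i-X_l|-r_i^+)_+\big)$$
and the same expression with $i$ and $l$ exchanged. Let $d_w$ be the resulting path distance. Put
$$v(x)=j^{-1}(-\sin2\pi jx_1)_+,\qquad V_i=\min_l\{v(X_l)+d_w(i,l)\}.$$
The function $v$ is $2\pi$-Lipschitz. Each $V_i$ is a Lipschitz function of the sample, and $0\le V_i\le v(X_i)$.

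Move the first coordinate of each $X_i$ with velocity $V_i$. This flow preserves $\mathcal X^n$, because $v$ vanishes for $x_1\in\{0,1\}$. Whenever $|X_i-X_l|\le r_i^+$ we have $|V_i-V_l|\le Lg_i$. Hence $|\dot g_i|\le2Lg_i$. Positive gaps stay positive, so the graph does not change.

*The flow is local.* Call $i$ *tight* if $g_i\le\varepsilon h$. With probability $1-O(n^{-10})$, the following all hold.

- Every $r_i^+$ is at most $h$.
- Every ball of radius $R$ contains at most $CK^{d+1}$ points.
- No ball of radius $R$ contains $q$ tight vertices at mutual distances above $2h$.

The first two follow from Chernoff's bound. Given the first, a violation of the third produces $q$ disjoint triples. Each consists of a point in the ball and two points within $h$ of it whose distances to it differ by at most $\varepsilon h$. For a fixed ball of radius $2R$, the expected number of such families is at most $(Cn^3R^dh^{2d}\varepsilon)^q\le(C/K)^q$. A union bound over at most $n$ balls suffices.

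Assume these three properties. A step of weight below $L\varepsilon h=50R$ has length at most $2h$ and a tight endpoint. A path of such steps from $i$ cannot leave $B(X_i,R)$: its first crossings of the radii $10h,20h,\dots,10qh$ would supply $q$ separated tight vertices.

So a path stopped at its first exit from $B(X_i,R)$ has weight $W\ge50R$. Its displacement is at most $R+h+W/L$. Thus $W>2\pi(\text{displacement}+R)$. Any path from $i$ to $l$ that leaves $B(X_i,R)$ can be cut into such pieces and a remainder of displacement at most $R$. Its weight therefore exceeds $2\pi|X_i-X_l|$, so it is not optimal for $V_i$.

It follows that $V_i\ge v(X_i)-2\pi R$ and $|\nabla V_i|\le CLK^{d+1}$, where $\nabla$ is the gradient in all sample points. Off the good event, $|\nabla V_i|\le CLn$. Hence $\mathbb E\sum_i|\nabla V_i|^2\le nK^C$.

*Integration by parts.* Let $\partial_i$ differentiate in the first coordinate of $X_i$, and put
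$$\Xi=\sum_i\big(\partial_iV_i+V_i\,\partial_i\log p_\theta(X_i)\big).$$
Each $V_i$ vanishes when that coordinate is 0 or 1. Integrating by parts twice, first for smooth fields and then by approximation in $H^1$, gives
$$\mathbb E\,\Xi^2=\mathbb E\sum_{i,l}\partial_lV_i\,\partial_iV_l-\mathbb E\sum_iV_i^2\,\partial_i^2\log p_\theta(X_i)\le nK^C .$$

Let $\chi$ be truncation to $[-\eta,\eta]$. Differentiate $\mathbb E\chi(Z_j-\hat z)$ along the flow, once directly and once after a change of variables. Since $\hat z$ is constant along the flow,
$$\mathbb E\big[\dot Z_j\,\mathbf 1\{|Z_j-\hat z|<\eta\}\big]=-\mathbb E\big[\chi(Z_j-\hat z)\,\Xi\big]\le\eta\sqrt n\,K^C .$$
Here $\dot Z_j=n^{-1/2}\sum_iV_i\,\partial_if_j(X_i)$ is nonnegative, because $f_j$ increases in $x_1$ wherever $v>0$. The function $v\,\partial f_j/\partial x_1$ is bounded and has mean at least $c$, and $RN\to0$. So $\dot Z_j\ge c\sqrt n$ with probability $1-o(1)$. The claim follows. ∎

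A small loss in each of many directions adds up to a detectable loss.

**Theorem 9 (Insufficiency at small degree)** *There is $c=c(d)>0$ such that, for every $s\ge1$ and $A>0$, we have $\Delta(\mathcal H_s(A))\to1$ whenever $k\le n^{c/s}$.*

*Proof.* For large $n$ all $p_\theta$ lie in $\mathcal H_s(A)$. Suppose that $X^*=\mathsf K(G)$ is within $\tau$ of $P_\theta$ for every $\theta$. Let $Z^*$ be the vector $Z$ computed from $X^*$.

Draw $\theta$ from $\mathcal N(0,I_N)$ conditioned on $|\theta|\le N$. The log-likelihood is $\theta\cdot Z-|\theta|^2/2+O(N^{9/2}n^{-1/2})$, and $\mathbb E|Z|^2=O(N)$. So up to an error $o(1)$ in total variation, $\theta=Z/2+\xi$, where $\xi\sim\mathcal N(0,I_N/2)$ is independent of $(X,X^*)$.

In particular $|\theta-Z/2|^2\le N/2+N^{2/3}$ with probability $1-o(1)$. The same inequality then holds for $Z^*$ with probability at least $1-\tau-o(1)$. On the other hand, with probability $1-o(1)$,
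$$|\theta-Z^*/2|^2=|\xi|^2+\xi\cdot(Z-Z^*)+\tfrac14|Z-Z^*|^2\ \ge\ \tfrac N2-N^{2/3}-N^{1/3}|Z-Z^*|+\tfrac14|Z-Z^*|^2 .$$

So $|Z-Z^*|\le6N^{1/3}$ with probability at least $1-\tau-o(1)$. On this event, at least half of the coordinates satisfy $|Z_j-Z_j^*|<9N^{-1/6}$. Averaging Proposition 8 over $j$ and $\theta$ gives
$$(1-\tau)/2\le9N^{-1/6}K^C+o(1).$$
The right-hand side tends to 0 if $k\le n^{c/s}$ with $c$ small. ∎

## 7 Conclusions

On the cube, a sparse unweighted kNN graph can be asymptotically as informative as the points themselves. Degree just above $\log n$ suffices for exponential families, and polylogarithmic degree suffices for analytic log-densities. For $s$ derivatives, with $s$ large, the smallest sufficient degree is $n^{\Theta(1/s)}$. So the concern of von Luxburg and Alamgir that logarithmic degree destroys information is justified for every finite smoothness class, at the level of sufficiency. Our lower bound does not rule out consistent estimation there.

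The results have several limits. The support is known to be a cube, and the graph is directed. We have not optimized the exponents, and we do not claim that the resampling step runs in polynomial time. The most interesting next case is a domain with conformal symmetries, such as the ball. There the continuum energy (1) cannot distinguish the identity from a Möbius map, and it is open how much of that information the graph retains.
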